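# A Conservation Law for Piecewise-Linear Gross Substitutes and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a concave quasilinear utility with finite indirect utility, gross substitutability (GS) means that the indirect utility is convex and submodular. We determine which convex submodular functions on an open box of prices are locally uniform limits of polyhedral ones. These are also exactly the continuum limits of ordinary substitutes preferences over indivisible goods. The criterion is a conservation law: the Hessian must split into pairwise exchanges whose logarithmic exchange rates define a closed two-form. With two goods, the law can always be met. With three or more, it fails on an open dense set of indirect utilities, and some smooth, strongly concave, S-concave utility is not a limit of piecewise-linear GS utilities. We give two applications for three or more goods. There are finite demand data that a smooth GS utility explains but no piecewise-linear GS utility does. Moreover, the standard preservation operations, together with limits, do not generate all GS functions from those of discrete convex analysis.

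**Keywords:** gross substitutability • S-convexity • polyhedral approximation • revealed preference

## 1. Introduction

Many working models of substitution are piecewise linear. Examples include assignment models, flows with gains, bids in product-mix auctions, and concave extensions of substitutes valuations of indivisible goods. It is natural to expect that divisible goods add nothing essential, so that any substitutes preference is approached by such models as the pieces become small. This expectation is correct for concavity alone. It is also correct for L$^\natural$-convexity, the price-side form of strong substitutability.

Chen and Li (2022) introduced S-convexity to describe gross substitutability (GS) of divisible goods. They showed that quadratic S-convex functions are rescaled M$^\natural$-convex functions, but that general ones need not be. In Section 4.2 of their paper, they also point out that no way of approximating general GS functions by polyhedral GS functions is known. This is what prevents them from carrying over the polyhedral theory of Danilov et al. (2003). The underlying question is whether the continuous theory of substitutes is just the closure of the discrete theory.

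We show that it is not, and we identify the closure. At a kink of a polyhedral GS function, the agent either changes one quantity or trades one good for another at a definite rate. The logarithms of these rates, weighted by the cross-price effects, obey a conservation law, and the law survives passage to the limit. Our main result, Theorem 1, shows that it is the only obstruction: a finite convex submodular function on an open box is a limit of polyhedral ones if and only if it admits exchange rates that satisfy the law. No differentiability is assumed.

Theorem 2 shows that the law is a real restriction exactly when there are at least three goods. In that case the approximable functions are nowhere dense. With four goods, a quadratic cost and one quadratic capacity constraint already violate the law. The familiar examples, such as quadratic, rescaled M$^\natural$-concave, and homothetic preferences, all satisfy it.

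Section 2 reviews related work. Section 3 defines conservative functions. Section 4 states the characterization and the counterexamples. Section 5 gives applications to revealed preference and to the construction of GS functions, and Section 6 concludes. The results of Sections 3 and 4 are proved in the appendix.

## 2. Literature Review

### 2.1. Discrete Convex Analysis

M$^\natural$- and L$^\natural$-convex functions are conjugate classes (Murota 2003, Murota and Shioura 2004). An L$^\natural$-convex function can be interpolated on a cubical grid by the extension of Lovász (1983), which is affine on the simplices of the Freudenthal–Kuhn triangulation. We use this interpolation as a building block. A single grid offers only one exchange rate for each pair of goods. Our construction therefore combines many grids, applied to summands that need not be convex or submodular.

Kashiwabara and Takabatake (2003) and Fujishige et al. (2004) study polyhedra whose edge vectors have at most two nonzero entries. The gradient jumps in our proofs have this form. Choné and Le Meur (2001) show that convex piecewise-linear functions on meshes with restricted directions can fail to approximate convex functions. Here the mesh is arbitrary, and only GS restricts its directions.

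### 2.2. Gross Substitutability

The link between GS and submodularity of the indirect utility is developed by Danilov et al. (2003), Milgrom and Strulovici (2009), and Chen and Li (2022). Galichon et al. (2026) characterize the conjugates of all closed convex submodular functions by a multiple-exchange property, and Léger and Sylvestre (2025) extend this to Banach lattices. These results describe the full class. Ours locates the polyhedral functions within it.

For indivisible goods, we use *ordinary* (or weak) substitutes, that is, GS with one linear price per good. Baldwin and Klemperer (2019) describe such preferences by balanced polyhedral complexes, and their balancing condition is an ingredient of our Proposition 2. Baldwin et al. (2024) represent every concave ordinary substitutes valuation by positive and negative product-mix bids. Their signed representation is the closest precedent for our signed decomposition, and Theorem 1 identifies the limits of their language. To our knowledge, the conservation law has not appeared before.

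### 2.3. Constructions of Substitutes

Several specific constructions are known to miss some substitutes. These include endowed assignment valuations (Ostrovsky and Paes Leme 2015), positive combinations of matroid rank functions (Balkanski and Paes Leme 2018), and, for three or more goods, aggregates of linear consumers (Sandomirskiy and Ushchev 2024). Theorem 2 applies to every construction that produces polyhedral GS functions, and to all limits of such constructions.

### 2.4. Notations and Terminologies

We write $\mathbf e_i$ for the unit vectors and $\mathbf e$ for their sum. A *box* is a product of intervals with nonempty interior. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. For a scalar function such as $g$, the symbols $g_i$ and $g_{ij}$ denote partial derivatives.

Let $u$ be a closed concave utility, $f=-u$, and $g=f^*$. The indirect utility at prices $p$ is $g(-p)$, and demand is $\partial g(-p)$. Reflection affects none of our conditions, so we call $g$ itself the indirect utility. GS then reads as follows: if $q\le p$ and $x\in\partial g(p)$, some $y\in\partial g(q)$ has $y_i\ge x_i$ whenever $p_i=q_i$.

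GS implies that $g$ is submodular (Chen and Li 2022, Proposition 5). The converse holds for finite $g$. Indeed, submodularity gives $x^Tw\le g'(p;w)\le g'(q;w)$ for all $w\ge0$ supported on $\{i:p_i=q_i\}$, and separation yields $y$.

For an open box $\Omega\subseteq\mathbb R^n$, let $\mathcal G(\Omega)$ be the set of real-valued convex submodular functions on $\Omega$, with the topology of locally uniform convergence. A continuous function belongs to $\mathcal G(\Omega)$ exactly when its distributional Hessian is a positive semidefinite matrix of Radon measures and
$$\mu_{ij}:=-g_{ij}\ge0\qquad(i\ne j).$$

## 3. Conservative Functions

**Definition 1.** A function $g\in\mathcal G(\Omega)$ is *approximable* if it is a locally uniform limit on $\Omega$ of polyhedral members of $\mathcal G(\mathbb R^n)$.

The next lemma shows that it suffices to approximate on each compact box. In particular, allowing the approximants to take the value $+\infty$ would change nothing.

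**Lemma 1.** *A polyhedral convex submodular function that is finite on a compact box $K$ agrees on $K$ with a polyhedral member of $\mathcal G(\mathbb R^n)$. If the box and the function have rational data, the extension can be chosen with rational slopes.*

**Definition 2.** A function $g\in\mathcal G(\Omega)$ is *conservative* if there are Borel functions $\theta_{ij}=-\theta_{ji}$, $i\neq j$, such that
$$g_{ii}\ \ge\ \sum_{j\ne i}\exp(\theta_{ij})\,\mu_{ij}\qquad\text{for all } i, \tag{B}$$
and the measures $\nu_{ij}=\theta_{ij}\mu_{ij}$ satisfy, as distributions,
$$\partial_k\nu_{ij}+\partial_i\nu_{jk}+\partial_j\nu_{ki}=0\qquad\text{for all distinct } i,j,k. \tag{C}$$

Condition (B) implies $|\nu_{ij}|\le g_{ii}+g_{jj}$, so the $\nu_{ij}$ are Radon measures. Condition (C) says that the two-form $\nu=\sum_{i<j}\nu_{ij}\,dp_i\wedge dp_j$ is closed. With three goods, it says that the field $(\nu_{23},\nu_{31},\nu_{12})$ has zero divergence.

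**Remark 1.** For $r>0$, put
$$W_{ij}(r)=(r^{1/2}\mathbf e_i-r^{-1/2}\mathbf e_j)(r^{1/2}\mathbf e_i-r^{-1/2}\mathbf e_j)^T.$$
Condition (B) says that $\nabla^2g$ equals $\sum_{i<j}W_{ij}(\exp\theta_{ij})\mu_{ij}$ plus a nonnegative diagonal. Thus the response of demand splits into pairwise trades, with $\exp\theta_{ij}$ units of good $i$ exchanged for one unit of good $j$. Every Stieltjes matrix has such a splitting (see Boman et al. 2005). Condition (C) links the splittings at different prices.

**Example 1.**

a. Every $g\in\mathcal G(\Omega)$ with $n\le2$ is conservative. Condition (C) is empty. For $n=2$, take $\theta_{12}=\frac12\log(g_{11}/g_{22})$ where $\mu_{12}>0$, using densities with respect to $g_{11}+g_{22}$.

b. Suppose $\sum_jv_jg_{ij}\ge0$ for all $i$, where each $v_j$ is a smooth positive function of $p_j$ alone. Then $\theta_{ij}=\log(v_j/v_i)$ satisfies (B). It satisfies (C) because $\nu_{ij}=\partial_j(g_i\log v_i)-\partial_i(g_j\log v_j)$.

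c. Constant $v$ in (b) covers finite L$^\natural$-convex functions, their rescalings, and quadratics with a Stieltjes Hessian. On the positive orthant, $v=p$ covers the positively homogeneous members of $\mathcal G$. It also covers $g=-\log c$, where $c$ is the unit expenditure function of a homothetic consumer with GS demand, because then $\nabla^2g\,p=-\nabla g\ge0$.

## 4. Properties and Characterizations

### 4.1. Preservation and the Polyhedral Case

**Proposition 1.** *Conservative functions form a closed convex cone in $\mathcal G(\Omega)$.*

**Proposition 2.** *Every polyhedral member of $\mathcal G(\mathbb R^n)$ is conservative.*

The logarithm has a simple source. Where three kinks of types $\{1,2\}$, $\{2,3\}$, and $\{3,1\}$ meet, their exchange rates multiply to one. Their logarithms therefore add to zero, and this cancellation is (C).

### 4.2. The Closure of Polyhedral GS Functions

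**Theorem 1.** *Let $\Omega$ be an open box and $g\in\mathcal G(\Omega)$. The following statements are equivalent.*

a. *$g$ is approximable.*

b. *$g$ is a locally uniform limit of submodular functions of the form*
$$p\mapsto\max_{x\in A_m}\{p^Tx+u_m(x)\},$$
*where $A_m$ is a finite subset of $N_m^{-1}\mathbb Z^n$, $u_m:A_m\to\mathbb R$, and the integers $N_m$ tend to infinity.*

c. *$g$ is conservative.*

The functions in (b) are the indirect utilities of ordinary substitutes valuations of indivisible goods with unit size $1/N_m$.

The difficult implication is from (c) to (b). We write a smoothed $g$ as a finite sum of functions, one for each of many rectangular grids. Condition (C) lets us choose the summands so that their cross derivatives, totaled over all grids that share an exchange rate, are nonpositive. We then interpolate each summand and average over translates of its grid. This places kinks with the same rate on the same hyperplanes, where the kinks of the wrong sign cancel.

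### 4.3. Capacity Constraints and Failure of the Law

A binding smooth constraint leaves no freedom in the choice of exchange rates. This makes (C) testable by a computation.

**Proposition 3.** *Let $X$ be a compact box and $c,F\in C^3(\mathbb R^n)$. Assume that $F$ is convex on $X$, that $F<0$ somewhere in $\operatorname{int}X$, and that $\nabla F>0$ on $X$. Assume also that, for all $x\in X$ and $\lambda\ge0$, the matrix $A=\nabla^2c(x)+\lambda\nabla^2F(x)$ has a Stieltjes inverse and $A^{-1}\nabla F(x)\ge0$. Define*
$$g(p)=\max\{p^Tx-c(x):x\in X,\ F(x)\le0\}. \tag{1}$$

a. *$g\in\mathcal G(\mathbb R^n)$, and the maximizer $x(p)=\nabla g(p)$ is Lipschitz.*

b. *Let $S=\{x\in\operatorname{int}X:F(x)=0\}$. The map $(x,\lambda)\mapsto p=\nabla c(x)+\lambda\nabla F(x)$ is a $C^2$ diffeomorphism from $S\times(0,\infty)$ onto an open set $V$. Every family $\theta$ satisfying (B) gives, almost everywhere on $V$,*
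$$\nu=\sum_i\log F_i(x)\,dp_i\wedge dx_i. \tag{2}$$
*The exterior derivative of this form is the pullback of the following three-form on $S$:*
$$d\nu=\sum_i\frac{1}{F_i}\,dF_i\wedge dc_i\wedge dx_i. \tag{3}$$

**Example 2 (Four Goods).** Let
$$h^1=(1,-1,1,-1)^T,\quad h^2=(1,1,-1,-1)^T,\quad h^3=(1,-1,-1,1)^T.$$
For $k=1,2$, put $A_k=8I+h^k(h^k)^T+8\mathbf e\mathbf e^T$, and take
$$c(x)=\tfrac12x^TA_1x,\qquad F(x)=\mathbf e^Tx+\tfrac12x^TA_2x,\qquad X=[-\tfrac1{200},\tfrac1{200}]^4.$$
A convex combination $A$ of $A_1$ and $A_2$ has eigenvalue $40$ on $\mathbf e$ and eigenvalues in $[8,12]$ on $h^1,h^2,h^3$. For $i\ne j$, exactly one of the three products $h^k_ih^k_j$ is positive. Hence
$$(A^{-1})_{ij}\le\tfrac14\left(\tfrac1{40}+\tfrac18-\tfrac2{12}\right)<0.$$
On $X$ we have $\|A_2x\|_2\le0.4$ and $\|A^{-1}A_2x\|_2\le0.015$. So both $\nabla F$ and $A^{-1}\nabla F=\mathbf e/40+A^{-1}A_2x$ are positive, and Proposition 3 applies.

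At $x=0$, the vectors $h^k$ span the tangent space of $S$, and (3) gives
$$d\nu(h^1,h^2,h^3)=\Big(\sum_ih^1_ih^2_ih^3_i\Big)\det\begin{pmatrix}8&12&8\\12&8&8\\1&1&1\end{pmatrix}=-64.$$
The function (1) therefore satisfies GS, but it is not approximable on any open box that meets the ray $\{\lambda\mathbf e:\lambda>0\}$.

With three goods, $S$ is a surface and (3) vanishes. The law can nevertheless fail, because the total flux of $\nu$ through $S$ may have no way to return.

**Proposition 4.** *Some function of the form (1) belongs to $\mathcal G(\mathbb R^3)$ and is not conservative.*

**Theorem 2.** *Let $\Omega\subseteq\mathbb R^n$ be an open box.*

a. *If $n\le2$, every member of $\mathcal G(\Omega)$ is approximable.*

b. *If $n\ge3$, the approximable functions are closed and nowhere dense in $\mathcal G(\Omega)$.*

c. *If $n\ge3$, there is a $C^\infty$ S-convex function $f:\mathbb R^n\to\mathbb R$, with Hessian bounded above and below by positive multiples of $I$, such that $f^*$ is submodular but not approximable. The GS utility $-f$ is not a pointwise limit of polyhedral concave GS utilities.*

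## 5. Applications

### 5.1. Revealed Preference

Finite demand data that are consistent with utility maximization are consistent with a piecewise-linear concave utility (Afriat 1967). The same holds in the quasilinear model (Brown and Calsamiglia 2007). It fails once GS is required.

**Theorem 3.** *For every $n\ge3$, there is a finite set of price–quantity observations that is generated by a smooth, strongly concave, quasilinear GS utility, but by no polyhedral concave quasilinear GS utility.*

**Proof.** Let $g=f^*$ be as in Theorem 2(c), and let $L$ be a Lipschitz constant of $\nabla g$. Take a dense sequence $p^1,p^2,\dots$ in $\mathbb R^n$. If the theorem fails, then for each $m$ there is a polyhedral convex submodular $g^m$, possibly extended-valued, with $\nabla g(p^l)\in\partial g^m(p^l)$ for all $l\le m$. Normalize it so that $g^m(p^1)=g(p^1)$.

For two of these $m$ prices, say $p$ and $q$, the increments of both $g$ and $g^m$ lie between $\nabla g(p)^T(q-p)$ and $\nabla g(q)^T(q-p)$. They therefore differ by at most $L\|q-p\|_2^2$. We can join $p^1$ to any $p^l$ by a finite chain from the sequence whose squared step lengths have an arbitrarily small sum. Thus $g^m(p^l)\to g(p^l)$ for each $l$.

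Each compact box eventually lies in $\operatorname{dom}g^m$. Convergence of convex functions on a dense set is locally uniform (Rockafellar 1970, Theorem 10.8). By Lemma 1, $g$ is approximable, a contradiction. ∎

A test that searches only over piecewise-linear GS utilities will thus reject some valid data, however many pieces it allows.

### 5.2. Building GS Functions

Let $\mathcal H$ be the smallest family of finite functions, in any number of variables, that contains the L$^\natural$-convex functions and $\mathcal G(\mathbb R^2)$ and is closed under the following operations:

- nonnegative linear combinations and addition of affine functions;
- substitutions $p_i=a_iq_{\pi(i)}+b_i$, with $a_i\ge0$ and any index map $\pi$;
- taking the infimum over one variable, when the result is finite;
- pointwise limits, when the result is finite.

On the quantity side, these operations include aggregation of agents, rescaling and merging of goods, projection, and addition of coercive separable costs.

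**Theorem 4.** *Every member of $\mathcal H$ is conservative. Hence $\mathcal H\cap\mathcal G(\mathbb R^n)$ is nowhere dense in $\mathcal G(\mathbb R^n)$ for $n\ge3$.*

**Proof.** The generators are approximable by Example 1 and Theorem 1. The first two kinds of operation preserve polyhedral convex submodular functions and commute with locally uniform limits. So does minimization of one variable over a compact interval (Topkis 1998, Theorem 2.7.6). An unrestricted infimum is a pointwise limit of such minima, and pointwise convergence of finite convex functions is locally uniform. Thus all members of $\mathcal H$ are approximable, and Theorems 1 and 2 apply. ∎

## 6. Conclusion

For finite indirect utilities on an open box, one conservation law separates the limits of piecewise-linear substitutes from all other substitutes. From three goods on, the divisible theory is strictly larger than the closure of the discrete theory.

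Several questions remain. We have not bounded the number of pieces needed to approximate a conservative function. Theorem 3 gives no bound on the number of observations, and a small explicit data set would be of interest. It would also be useful to find natural smooth generators that, added to those of Section 5.2, produce all GS functions.

## Appendix. Proofs

**Proof of Lemma 1.** Let $P$ be the function, and let the integer $L$ be a Lipschitz constant of $P$ on $K$ for the $\ell_1$ norm. Then
$$\bar P(p)=\min_{q\in K}\{P(q)+L\|p-q\|_1\}$$
agrees with $P$ on $K$. The minimand is convex and submodular in $(p,q)$. Partial minimization preserves both properties (for submodularity, see Topkis 1998, Theorem 2.7.6). The epigraph of $\bar P$ is a projection of a polyhedron, and it is rational if the data are. ∎

**Proof of Proposition 1.** We first make (B) linear. Because $\exp\theta=\max_t\exp(t)(1-t+\theta)$, condition (B) implies
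$$g_{ii}\ge\sum_{j\ne i}\exp(t_j)\big((1-t_j)\mu_{ij}+\nu_{ij}\big)\qquad\text{for all } i\text{ and all } t\in\mathbb R^n. \tag{A.1}$$

Conversely, let Radon measures $\nu_{ij}=-\nu_{ji}$ satisfy (A.1). Let $E$ be a relatively compact Borel set with $\mu_{ij}(E)=0$. Sending $t_l\to-\infty$ for $l\ne j$, and then $t_j\to+\infty$, gives $\nu_{ij}(E)\le0$. Interchanging $i$ and $j$ gives $\nu_{ij}(E)=0$. Hence $\nu_{ij}=\theta_{ij}\mu_{ij}$ for antisymmetric Borel functions $\theta_{ij}$. Passing to densities and taking the supremum over rational $t$ gives (B).

Conditions (A.1) and (C) are linear in $(g,\nu)$, so conservative functions form a convex cone. Now let conservative functions $g^m$ converge to $g$. The nonnegative measures $g^m_{ii}$ converge as distributions, so their masses are locally bounded. Because $|\nu^m_{ij}|\le g^m_{ii}+g^m_{jj}$, a subsequence of $\nu^m$ converges vaguely. Both (A.1) and (C) pass to the limit. ∎

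**Proof of Proposition 2.** The maximal domains of linearity of $g$ are the cells of a polyhedral complex. Call its faces of codimension one *facets*, and those of codimension two *ridges*. The jump $J$ of $\nabla g$ across a facet $\Gamma$ is normal to $\Gamma$ and points in the direction of crossing. The Hessian is the sum, over facets, of $JJ^T/|J|$ times surface measure, where $|\cdot|$ is the Euclidean norm.

Submodularity gives $J_aJ_b\le0$ for $a\ne b$, so $J$ has at most two nonzero entries. On a facet where $J$ has support $\{a,b\}$, put $\theta_{ab}=\log|J_a/J_b|$, and put $\theta=0$ otherwise. On that facet $\exp(\theta_{ab})\mu_{ab}=g_{aa}$, so (B) holds.

Fix distinct $i,j,k$ and a test function $\psi$. We must show that
$$\int\psi_k\,d\nu_{ij}+\int\psi_i\,d\nu_{jk}+\int\psi_j\,d\nu_{ki}=0. \tag{A.2}$$
On a facet $\Gamma$ with support $\{i,j\}$, the measure $\nu_{ij}$ has constant density $-\theta_{ij}J_iJ_j/|J|$, and $\mathbf e_k$ is tangent to $\Gamma$. By the divergence theorem,
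$$\int_\Gamma\psi_k=\sum_{E\subset\Gamma}\xi_k\int_E\psi,$$
where $E$ runs over the ridges of $\Gamma$ and $\xi$ is the outward unit normal to $E$ within $\Gamma$. It suffices to show that the total coefficient of each $\int_E\psi$ in (A.2) is zero.

Fix $E$, and orient its normal plane by a unit two-vector $\omega$. For each facet containing $E$, choose the crossing direction so that
$$\omega_{ab}=(J_a\xi_b-J_b\xi_a)/|J|.$$
These directions all turn the same way around $E$. The jumps therefore telescope, and $\sum_{\Gamma\supset E}J=0$.

Put $(v_i,v_j,v_k)=(\omega_{jk},\omega_{ki},\omega_{ij})$. Every one of these jumps satisfies
$$v_iJ_i+v_jJ_j+v_kJ_k=0. \tag{A.3}$$
With the convention $0\log0=0$, define the linear functional
$$\ell(J)=\sum_{a\in\{i,j,k\}}v_a\log|v_a|\,J_a.$$
We claim that each facet contributes $\ell(J)$ to the coefficient.

Suppose the support of $J$ is $\{i,j\}$. Then $v_i=J_j\xi_k/|J|$ and $v_j=-J_i\xi_k/|J|$, so the contribution is $-\theta_{ij}v_iJ_i$. If $\xi_k=0$, both this contribution and $\ell(J)$ vanish. Otherwise $\theta_{ij}=\log|v_j|-\log|v_i|$, and (A.3) shows that the contribution is $\ell(J)$. The supports $\{j,k\}$ and $\{k,i\}$ are handled by cyclic symmetry.

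Any other facet contributes zero. Its support meets $\{i,j,k\}$ in at most one index, so (A.3) also gives $\ell(J)=0$. This proves the claim, and the total coefficient is $\ell(\sum J)=0$. ∎

The proof of Theorem 1 needs an interpolation lemma. Let $\delta$ be the Dirac distribution on $\mathbb R$. For $h>0$ and coprime positive integers $a,b$, define the nonnegative measures
$$\sigma_i=h\sum_{l\in\mathbb Z}\delta(p_i-hl),\qquad\sigma_{ij}(b/a)=h\sum_{l\in\mathbb Z}\delta(bp_i-ap_j-hl).$$

**Lemma A.1.** *Let $u$ be smooth near the closure of a bounded open box $U$, and let $v$ be a positive integer vector. For small rational $h>0$, there are continuous piecewise affine functions $u^h$ with rational data that converge uniformly to $u$ on $U$ as $h\to0$ and satisfy*
$$\nabla^2u^h=\sum_{i<j}\big(-u_{ij}+O(h)\big)\,W_{ij}(v_j/v_i)\,\sigma_{ij}(v_j/v_i)+\sum_i\Big(\sum_j\frac{v_j}{v_i}u_{ij}+O(h)\Big)\mathbf e_i\mathbf e_i^T\sigma_i. \tag{A.4}$$
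*Here $O(h)$ denotes scalar functions bounded by a constant times $h$, uniformly on $U$.*

**Proof.** Fix $z\in\prod_i\{0,\dots,v_i-1\}$ and use the coordinates $y_i=(p_i/h-z_i)/v_i$. At each point $y\in\mathbb Z^n$ near $U$, choose a rational value $\tilde u(y)$ within $h^3$ of $u(p)$. Interpolate these values on the triangulation cut out by the hyperplanes $y_i\in\mathbb Z$ and $y_i-y_j\in\mathbb Z$.

Each simplex is a chain from some $y$ to $y+\mathbf e$ that adds the unit vectors in some order. The entries of the gradient are the increments of $\tilde u$ along this chain. Write $\Delta_w\tilde u(y)=\tilde u(y+w)-\tilde u(y)$. There are two kinds of crossing.

- Crossing $y_i-y_j=l$ upward interchanges two consecutive steps $i$ and $j$. The $y$-gradient jumps by $-\Delta_{\mathbf e_i}\Delta_{\mathbf e_j}\tilde u\,(\mathbf e_i-\mathbf e_j)$.
- Crossing $y_i=l$ upward moves step $i$ from first to last. The $y$-gradient jumps by $\Delta_{\mathbf e}\Delta_{\mathbf e_i}\tilde u\;\mathbf e_i$.

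The differences are evaluated at nearby grid points. By Taylor's formula, they satisfy
$$\Delta_{\mathbf e_i}\Delta_{\mathbf e_j}\tilde u=h^2v_iv_ju_{ij}+O(h^3),\qquad\Delta_{\mathbf e}\Delta_{\mathbf e_i}\tilde u=h^2v_i\sum_jv_ju_{ij}+O(h^3).$$
Returning to $p$ gives (A.4), with $\sum_l\delta(y_i-y_j-l)$ in place of $\sigma_{ij}$ and $\sum_l\delta(y_i-l)$ in place of $\sigma_i$.

Let $u^h$ be the average of these interpolants over $z$. The average of
$$\sum_l\delta(y_i-l)=hv_i\sum_l\delta\big(p_i-h(z_i+v_il)\big)$$
is $\sigma_i$. Next write $v_i=da$ and $v_j=db$ with $a,b$ coprime. Then
$$\sum_l\delta(y_i-y_j-l)=hdab\sum_l\delta\big(bp_i-ap_j-h(bz_i-az_j+dabl)\big).$$
The map $(z_i,z_j)\mapsto bz_i-az_j$ is a surjective homomorphism from $\mathbb Z_{da}\times\mathbb Z_{db}$ to $\mathbb Z_{dab}$. It takes all values equally often, so the average is $\sigma_{ij}(b/a)$. The uniform error bounds survive the averaging. ∎

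**Proof of Theorem 1.** Clearly (b) implies (a), and Propositions 1 and 2 show that (a) implies (c).

Assume (c), and fix a compact box $K\subset\Omega$ with rational vertices. By Lemma 1, it suffices to approximate $g$ uniformly on $K$ by convex submodular piecewise affine functions with rational data. Their extensions have slopes in a lattice $N^{-1}\mathbb Z^n$, where $N$ can be taken arbitrarily large, and exhausting $\Omega$ then gives (b).

Choose open boxes $U,U'$ with $K\subset U$, $\overline U\subset U'$, and $\overline{U'}$ compact in $\Omega$. Let
$$Q(p)=\frac n2\sum_ip_i^2-\sum_{i<j}p_ip_j.$$

*Step 1: Smoothing.* Convolve $g$ and $\nu$ with a nonnegative mollifier of small support, and add $\eta Q$ to $g$ for a small $\eta>0$. This changes $g$ arbitrarily little on $K$ and preserves (C). It preserves (A.1) with slack $\eta$, because $Q_{ii}=n$, $Q_{ij}=-1$, and $\exp(t)(1-t)\le1$.

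We may thus assume that $g$ and $\nu$ are smooth near $\overline{U'}$, that $\mu_{ij}\ge\eta$, and that $\theta_{ij}=\nu_{ij}/\mu_{ij}$ satisfies (B) with slack $\eta$.

*Step 2: Finitely many exchange rates.* Let $w$ be the convolution of $(1-|t|)^+$ with an even mollifier supported in $[-1,1]$. Then $w$ is smooth, nonnegative, even, and supported in $[-2,2]$. Moreover,
$$\sum_{k\in\mathbb Z}w(t-k)=1,\qquad\sum_{k\in\mathbb Z}k\,w(t-k)=t.$$
For a rational $\rho>1$, put $\tau=\log\rho$ and $m_{ij}^k=\mu_{ij}\,w(\theta_{ij}/\tau-k)$. These functions are smooth and nonnegative, and only finitely many of them are nonzero on $U'$. They satisfy $m_{ji}^{-k}=m_{ij}^k$ and
$$\sum_km_{ij}^k=\mu_{ij},\qquad\sum_kk\,m_{ij}^k=\nu_{ij}/\tau. \tag{A.5}$$
We also have $\sum_k\rho^km_{ij}^k\le\rho^2\exp(\theta_{ij})\mu_{ij}$. We can therefore fix $\rho$ so close to one that
$$D_i:=g_{ii}-\sum_{j\ne i}\sum_k\rho^km_{ij}^k\ge0\quad\text{on }U'. \tag{A.6}$$

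*Step 3: A signed decomposition.* We construct smooth functions $g^s$ on $U'$, indexed by $s$ in a finite set $\mathcal S\subset\mathbb Z^n$, such that $\sum_sg^s=g$ and
$$M_{ij}^k:=-\sum_{s:\,s_j-s_i=k}g^s_{ij}=m_{ij}^k\qquad\text{for all }i\ne j\text{ and }k\in\mathbb Z. \tag{A.7}$$
It suffices to arrange this for $i<j$.

By (C) and the Poincaré lemma, there are smooth functions $a^1,\dots,a^n$ with $\nu_{ij}=\tau(\partial_ja^i-\partial_ia^j)$. Choose $b^i$ with $\partial_ib^i=a^i$. Start with $g^{\mathbf e_i}=b^i$ and $g^0=g-\sum_ib^i$, and let all other $g^s$ be zero. Then
$$\sum_kM_{ij}^k=\mu_{ij},\qquad\sum_kkM_{ij}^k=\partial_i\partial_j(b^i-b^j)=\nu_{ij}/\tau.$$

Fix $i<j$ and put $r^k=m_{ij}^k-M_{ij}^k$. By (A.5), $\sum_kr^k=\sum_kkr^k=0$. Hence $q^k=\sum_{l<k}(k-l)r^l$ vanishes for all but finitely many $k$, and
$$r^k=q^{k+1}-2q^k+q^{k-1}.$$
For each nonzero $q^k$, choose a smooth $\phi^k$ with $-\partial_i\partial_j\phi^k=q^k$, and make the following changes:

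- add $\phi^k$ at the indices $k\mathbf e_j+\mathbf e_i$ and $k\mathbf e_j+\mathbf e_j$;
- subtract $\phi^k$ at the indices $k\mathbf e_j$ and $k\mathbf e_j+\mathbf e_i+\mathbf e_j$.

The sum $\sum_sg^s$ does not change. The functions $M_{ij}^{k-1},M_{ij}^k,M_{ij}^{k+1}$ gain $q^k,-2q^k,q^k$, respectively. After all $k$ are treated, (A.7) holds for the pair $\{i,j\}$.

Any other pair $\{i',j'\}$ omits $i$ or $j$. The difference $s_{j'}-s_{i'}$ does not depend on the omitted coordinate, so the four changes cancel in pairs in every $M_{i'j'}^l$. We can thus treat the pairs one after another, which proves (A.7).

*Step 4: Interpolation.* Choose an integer $N$ such that $v^s=N(\rho^{s_1},\dots,\rho^{s_n})$ is integral for every $s\in\mathcal S$. For $\eta'>0$, apply Lemma A.1, with the same $h$ for all $s$, to the vector $v^s$ and the function
$$g^s(p)+\eta'Q(p_1/v_1^s,\dots,p_n/v_n^s).$$
Let $P$ be the sum of the resulting piecewise affine functions.

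The measure $\sigma_{ij}(v^s_j/v^s_i)$ depends on $s$ only through $k=s_j-s_i$. For each $k$ that occurs, (A.7) shows that the coefficient of $W_{ij}(\rho^k)\sigma_{ij}(\rho^k)$ in $\nabla^2P$ is
$$m_{ij}^k+\eta'\sum_{s:\,s_j-s_i=k}\frac1{v_i^sv_j^s}+O(h).$$
By (A.6) and (A.7), the coefficient of $\mathbf e_i\mathbf e_i^T\sigma_i$ is
$$D_i+\eta'\sum_s(v_i^s)^{-2}+O(h).$$
For fixed $\eta'$ and small $h$, all these coefficients are positive on $U$. Each of the matrices is positive semidefinite with nonpositive off-diagonal entries. So $P$ is convex and submodular on $U$. Taking first $\eta'$ and then $h$ small makes $P$ uniformly close to $g$ on $K$. ∎

**Proof of Proposition 3.** (a) The function $c$ is strongly convex on $X$, so $\nabla g$ exists and is Lipschitz.

Let $b$ be the logarithmic barrier of $X$, and put $f^t=c+t(F^+)^3+b/t$ on $\operatorname{int}X$. Its Hessian has the form $B+D$. Here $D$ is positive diagonal and $B=A+\gamma vv^T$, with $v=\nabla F$, $\gamma\ge0$, and $A$ as in the statement. The matrix
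$$B^{-1}=A^{-1}-\frac{\gamma(A^{-1}v)(A^{-1}v)^T}{1+\gamma v^TA^{-1}v}$$
is Stieltjes. Therefore $(B^{-1}+D^{-1})^{-1}$ is nonnegative, and
$$(B+D)^{-1}=D^{-1}-D^{-1}(B^{-1}+D^{-1})^{-1}D^{-1}$$
is Stieltjes as well. Because of the barrier, $\nabla f^t$ is a diffeomorphism onto $\mathbb R^n$. Thus $(f^t)^*$ has Hessian $(B+D)^{-1}$ and is submodular.

Finally, $(f^t)^*\to g$ pointwise as $t\to\infty$. The lower bound holds because feasible points in $\operatorname{int}X$ are dense in the feasible set. The upper bound holds because $b$ is bounded below and all limit points of maximizers are feasible. Hence $g$ is submodular.

(b) The optimality conditions give $x(\nabla c(x)+\lambda\nabla F(x))=x$, so the map is injective. Its derivative sends $(\xi,t)$, with $v^T\xi=0$, to $A\xi+tv$. This is injective because $A$ is positive definite. The map is therefore a diffeomorphism onto an open set.

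On $V$, the maximizer $x(p)$ is constant in the direction $v=\nabla F(x(p))>0$. By (B), almost everywhere,
$$0=v^T\nabla^2g\,v\ge\sum_{i<j}\mu_{ij}\big(\exp(\theta_{ij}/2)v_i-\exp(-\theta_{ij}/2)v_j\big)^2.$$
Hence $\nu_{ij}=\mu_{ij}\log(v_j/v_i)$. Substituting $dx_i=\sum_jg_{ij}dp_j$ shows that this is (2).

Differentiating (2) gives $d\nu=\sum_iv_i^{-1}dv_i\wedge dp_i\wedge dx_i$. Now insert $dp_i=dc_i+\lambda\,dv_i+v_i\,d\lambda$. The second term contributes nothing. The third contributes $-d\lambda\wedge\sum_idv_i\wedge dx_i$, which vanishes because $\nabla^2F$ is symmetric. This leaves (3). ∎

**Proof of Proposition 4.** *Step 1: The function.* Let $\mathcal C$ be the set of symmetric $3\times3$ matrices with the following properties: the diagonal entries lie in $[1,1.1]$, the off-diagonal entries lie in $[0,0.1]$, and each off-diagonal entry is at least the square of every off-diagonal entry.

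This set is convex. Each $A\in\mathcal C$ is positive definite. For distinct $i,j,k$,
$$(A^{-1})_{ij}=(A_{ik}A_{jk}-A_{ij}A_{kk})/\det A\le0.$$
In the maximum row sum norm, $\|A-I\|\le0.3$, so $\|A^{-1}-I\|\le3/7$. Hence $A^{-1}v>0$ for all $v\in[3/4,5/4]^3$.

Take $X=[-2,2]^3$ and
$$R(x)=\tfrac12\|x\|_2^2+\tfrac1{40}(\mathbf e^Tx)^2+\tfrac1{200}x_1^2x_2,\qquad\varphi(x)=(x_1^+x_2^+x_3^+)^4.$$
On $X$, the Hessian of $R$ has diagonal entries in $[1.03,1.07]$ and off-diagonal entries in $[0.03,0.07]$. So it lies in $\mathcal C$. The entries of $\nabla^2\varphi$ on $X$ lie in $[0,M]$ for some $M>0$. Define
$$F(x)=\mathbf e^Tx-1+\beta R(x),\qquad c(x)=\tfrac12\|x\|_2^2+\varepsilon\varphi(x)+2M^2\varepsilon^2(\mathbf e^Tx)^2.$$
For $0<\varepsilon\le1/(20M)$, the off-diagonal entries of $\nabla^2c$ lie in $[4M^2\varepsilon^2,2M\varepsilon]$, and $\nabla^2c\in\mathcal C$. For small $\beta>0$, we have $\nabla F\in[3/4,5/4]^3$ on $X$. Each matrix $\nabla^2c+\lambda\nabla^2F$ is a positive multiple of a member of $\mathcal C$. Proposition 3 therefore applies. Let $g$ be the function (1).

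*Step 2: A nonzero flux.* Let $D=\{x\in\operatorname{int}X:F(x)<0\}$, and orient $S$ as its boundary. Let $\Delta=\{x\ge0:\mathbf e^Tx\le1\}$. The set $T=\{x\in X:x\ge0,\ F(x)\le0\}$ is contained in $\Delta$ and differs from it by a set of volume $O(\beta)$. The function $\varphi$ vanishes outside the nonnegative orthant, so Stokes' theorem gives
$$\Lambda:=\int_S\sum_i\log F_i\,d\varphi_i\wedge dx_i=\int_T\sum_i\frac{dF_i}{F_i}\wedge d\varphi_i\wedge dx_i=\beta\int_\Delta\sum_idR_i\wedge d\varphi_i\wedge dx_i+O(\beta^2).$$
The density of the last three-form is
$$R_{12}(\varphi_{13}-\varphi_{23})+R_{23}(\varphi_{12}-\varphi_{13})+R_{13}(\varphi_{23}-\varphi_{12})=\tfrac1{100}x_1(\varphi_{13}-\varphi_{23}).$$
Integrate by parts in the direction $\mathbf e_1-\mathbf e_2$. Two faces of $\Delta$ are parallel to this direction, and $\varphi_3$ vanishes on the other two. Hence
$$\Lambda=-\frac\beta{100}\int_\Delta\varphi_3\,dx+O(\beta^2).$$
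Fix $\beta$ small enough that $\Lambda\ne0$. Note that $\Lambda$ does not depend on $\varepsilon$.

*Step 3: Contradiction.* Suppose that $g$ is conservative. Choose $\chi\in C_c^\infty(\operatorname{int}X)$ equal to one near $\Delta$, and $\zeta\in C_c^\infty(\mathbb R)$ equal to one near zero. Put
$$\lambda(p)=\frac{p_1-c_1(x(p))}{F_1(x(p))},\qquad\psi(p)=\chi(x(p))\,\zeta(\lambda(p)).$$
When $x(p)\in\operatorname{int}X$, the number $\lambda(p)$ is the Lagrange multiplier in (1). Thus $\psi$ is Lipschitz and compactly supported, and its support is bounded uniformly in $\varepsilon$.

The Hessian of $g$ is bounded, so the $\nu_{ij}$ are bounded functions. By mollification, (C) extends to $\psi$:
$$\int_{\mathbb R^3}d\psi\wedge\nu=0. \tag{A.8}$$
The support of $\psi$ lies in the union of $\nabla c(D)$, the null set $\nabla c(S)$, and $V$. We estimate the integral over the two open sets.

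On $\nabla c(D)$, we have $\lambda=0$. So $d\psi\ne0$ only if $x(p)\in D\setminus\Delta$. Such points lie outside the nonnegative orthant, because $T\subseteq\Delta$. There
$$\nabla^2g=(I+4M^2\varepsilon^2\mathbf e\mathbf e^T)^{-1}.$$
Thus $g_{ii}\le1$, every $\mu_{ij}$ equals $\mu=4M^2\varepsilon^2/(1+12M^2\varepsilon^2)$, and $d\psi$ is bounded uniformly in $\varepsilon$. Condition (B) gives $|\nu_{ij}|\le\mu\log(1/\mu)$. This region therefore contributes $O(\varepsilon^2\log(1/\varepsilon))$ to (A.8).

On $V$, use the coordinates $(x,\lambda)\in S\times(0,\infty)$. Their Jacobian has constant sign, because $\det A>0$ and $v^TA^{-1}v>0$. The form (2) extends in a $C^1$ manner to $\lambda=0$. It is closed by (3), because $S$ has dimension two. Stokes' theorem gives
$$\int_Vd\psi\wedge\nu=\pm\int_S\chi\sum_i\log F_i\,dc_i\wedge dx_i=\pm\varepsilon\Lambda+O(\varepsilon^2).$$
The last equality uses $dc_i\wedge dx_i=\varepsilon\,d\varphi_i\wedge dx_i+O(\varepsilon^2)$ and $\chi=1$ on $T$.

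Hence (A.8) reads $0=\pm\varepsilon\Lambda+O(\varepsilon^2\log(1/\varepsilon))$. The implied constant does not depend on the choice of $\theta$. This is impossible for small $\varepsilon$. ∎

**Proof of Theorem 2.** Part (a) follows from Example 1(a) and Theorem 1.

(b) The approximable functions are closed, being a closure. Let $g^\circ$ be the function of Proposition 4, regarded as a function of $n$ variables. It is not approximable, since restricting approximants to $\mathbb R^3$ would contradict Theorem 1. By a diagonal argument, it fails to be approximable on some bounded open cube $B^\circ$.

Let $P\in\mathcal G(\mathbb R^n)$ be polyhedral. Choose an open cube $B\subset\Omega$ on which $P$ is affine, and a positive homothety $H$ from $B$ onto $B^\circ$. For $t>0$, the function $P+t\,g^\circ\circ H$ belongs to $\mathcal G(\Omega)$. It is not approximable, since otherwise we could subtract the affine piece of $P$ and rescale to approximate $g^\circ$ on $B^\circ$. It tends to $P$ as $t\to0$. Every approximable function is a limit of such functions $P$, so the approximable functions have empty interior.

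(c) Mollify $g^\circ$ and add $\eta\|p\|_2^2/2$. By closedness, the resulting $g\in\mathcal G(\mathbb R^n)$ is not approximable when $\eta$ and the mollification radius are small. It is $C^\infty$, and its Hessian is bounded above and below by positive multiples of $I$. The same holds for $f=g^*$.

Theorem 3 of Chen and Li (2022) states that a lower semicontinuous, continuously differentiable, strictly convex function with open domain and submodular conjugate is S-convex. So $f$ is S-convex.

Suppose that polyhedral concave GS utilities $-f^m$ converge pointwise to $-f$. Each cube eventually lies in $\operatorname{dom}f^m$, and the convergence is locally uniform. Because $f$ is strongly convex and each $f^m$ is convex, the maximizers of $p^Tx-f^m(x)$ eventually lie in a fixed ball when $p$ ranges over a compact set. Hence $(f^m)^*\to g$ locally uniformly. These conjugates are polyhedral and submodular. Lemma 1 then makes $g$ approximable, a contradiction. ∎

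## References

Afriat SN (1967) The construction of utility functions from expenditure data. *Internat. Econom. Rev.* 8(1):67–77.

Baldwin E, Klemperer P (2019) Understanding preferences: "Demand types," and the existence of equilibrium with indivisibilities. *Econometrica* 87(3):867–932.

Baldwin E, Klemperer P, Lock E (2024) Implementing Walrasian equilibrium: The languages of product-mix auctions. Nuffield College Economics Discussion Paper 2024-W06.

Balkanski E, Paes Leme R (2018) On the construction of substitutes. arXiv:1805.03726.

Boman EG, Chen D, Parekh O, Toledo S (2005) On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405:239–248.

Brown DJ, Calsamiglia C (2007) The nonparametric approach to applied welfare analysis. *Econom. Theory* 31:183–188.

Chen X, Li M (2022) S-convexity and gross substitutability. *Oper. Res.*, https://doi.org/10.1287/opre.2022.2394.

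Choné P, Le Meur HVJ (2001) Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numer. Funct. Anal. Optim.* 22(5–6):529–547.

Danilov VI, Koshevoy GA, Lang C (2003) Gross substitution, discrete convexity, and submodularity. *Discrete Appl. Math.* 131(2):283–298.

Fujishige S, Makino K, Takabatake T, Kashiwabara K (2004) Polybasic polyhedra: Structure of polyhedra with edge vectors of support size at most 2. *Discrete Math.* 280(1–3):13–27.

Galichon A, Hsieh YW, Sylvestre M (2026) Monotone comparative statics under dual submodularity, with an application to aggregate deferred acceptance. arXiv:2304.12171, revised October 2026.

Kashiwabara K, Takabatake T (2003) Polyhedra with submodular support functions and their unbalanced simultaneous exchangeability. *Discrete Appl. Math.* 131(2):433–448.

Léger F, Sylvestre M (2025) A comparison principle for variational problems: With application to optimal transport. arXiv:2506.18884.

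Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art* (Springer, Berlin), 235–257.

Milgrom P, Strulovici B (2009) Substitute goods, auctions, and equilibrium. *J. Econom. Theory* 144(1):212–247.

Murota K (2003) *Discrete Convex Analysis* (SIAM, Philadelphia).

Murota K, Shioura A (2004) Conjugacy relationship between M-convex and L-convex functions in continuous variables. *Math. Programming* 101(3):415–433.

Ostrovsky M, Paes Leme R (2015) Gross substitutes and endowed assignment valuations. *Theoret. Econom.* 10(3):853–865.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press, Princeton, NJ).

Sandomirskiy F, Ushchev P (2024) The geometry of consumer preference aggregation. arXiv:2405.06108.

Topkis DM (1998) *Supermodularity and Complementarity* (Princeton University Press, Princeton, NJ).
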